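# Dueling Teams Are Learnable from Linearly Many Duels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dueling teams model of Cohen, Schmidt-Kraepelin and Mansour, a learner sees noisy duels between disjoint teams of $k$ out of $n$ players. The only assumptions are strong stochastic transitivity and consistency with an unknown ranking of the players, so the model has exponentially many free parameters. We show that it can nevertheless be learned from linearly many duels. To estimate all winning probabilities with mean squared error $\varepsilon$, it suffices to watch
$$O\big(n\varepsilon^{-1}\log(1/\varepsilon)\big)+\exp\Big(O\big((\varepsilon^{-1}\log(k/\varepsilon))^{2/3}\big)\Big)$$
uniformly random duels. No gap or additivity is assumed. For $k^{-1/4}\le\varepsilon\le c$, both terms are necessary even for adaptive learners, up to the factor $\log(1/\varepsilon)$ and the constant in the exponent. In particular, $\Theta(n)$ duels are optimal for every small fixed error. When $k\ge n^{\Omega(1)}$, the best error attainable with polynomially many duels is $\Theta(1/\sqrt{\log n})$, and it is attained in polynomial time. The proof also shows that regular (2-monotonic) Boolean functions can be learned to any constant error under the uniform distribution in polynomial time.

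## 1 Introduction

Pairwise comparisons are a basic source of information about preferences and skill. When single items are compared, little structure is needed to make use of them. Strong stochastic transitivity (SST) is a standard assumption for finding the best item (Yue et al., 2012), and it suffices for estimating all winning probabilities (Shah et al., 2017).

Comparisons between teams are harder. There are $\binom nk$ teams, and almost none of them will ever play. Rating systems therefore usually assume that the strength of a team is the sum of the strengths of its members. This leaves $n$ parameters, but it excludes every interaction between teammates.

Cohen, Schmidt-Kraepelin and Mansour (2021) proposed an ordinal alternative. The teams are totally ordered and their winning probabilities satisfy SST. The order is also *consistent*: replacing a player by a better one improves any team. Only disjoint teams can meet. Their aim was to learn in this model with a number of duels polynomial in $n$ and $k$, and they studied the task of finding a team that beats all its opponents. Their polynomial bounds require either a gap between two particular players or an additive order.

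We ask how much of the model itself can be learned under the two ordinal assumptions alone. The learner must predict the winning probability in a uniformly random duel, almost always between teams that it has never seen.

There are reasons to expect an exponential answer. Teams with the same sum of ranks may be ordered arbitrarily, so the number of consistent orders is doubly exponential in $k$. Moreover, consistency is only a monotonicity condition, and learning monotone functions of $m$ bits takes $2^{\Omega(\sqrt m)}$ queries.

We show that for every small fixed error the answer is $\Theta(n)$, as it is for additive strengths. The cost of dropping additivity is a separate term $\exp(\Theta((\varepsilon^{-1}\log k)^{2/3}))$. It is negligible until the error reaches order $1/\sqrt{\log k}$, and superpolynomial in $k$ below that.

The main step is a structure theorem. We generate a random duel by repeatedly halving the ranking and deciding how many members of a team fall in each half. In these coordinates, every consistent instance has total influence $O(\sqrt{\log(2k)})$, and the influence of finer decisions decays geometrically. Hence one small linear space approximates all instances with a given ranking.

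The ranking itself is unknown, and parts of it may be impossible to deduce from duels. The second step shows that a rough ranking by win counts works as well as the true one.

Section 2 defines the problem and states the main theorem. Section 3 gives the structure theorem. Section 4 treats stochastic feedback, Section 5 treats deterministic feedback, and Section 6 discusses consequences. Full proofs for Sections 3, 4 and 5 are in Appendices A, B and C.

### 1.1 Related Work

**Dueling teams.** Cohen et al. (2021) identify the top $k$ players with $\tilde O(n/\Delta^2)$ duels, where the gap $\Delta$ may be zero. With deterministic feedback, they find a Condorcet winning team in $O(nk\log k+2^{O(k)})$ duels, or $O(nk\log k+k^5)$ duels for additive orders. We keep their model and study a different objective.

**Estimation from comparisons.** The SST estimators of Shah et al. (2017) treat the items as unrelated, so here they would need at least $\Omega(\binom nk)$ duels. Ranking single items by win counts is analyzed by Shah and Wainwright (2018). Additive team models include those of Herbrich et al. (2006) and Huang et al. (2008). Balcan et al. (2016) learn to compare sets under cardinal assumptions, such as sparse Fourier support, or submodularity together with a separation between the values compared.

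**Monotone and regular functions.** Bshouty and Tamon (1996) learn monotone functions in time $2^{\tilde O(\sqrt m/\varepsilon)}$ by bounding the total influence and applying the low-degree algorithm of Linial et al. (1993). Our upper bound follows this plan in different coordinates. Lower bounds for monotone functions appear in Blum et al. (1998) and Blais et al. (2015). Ours uses the familiar device of random labels on an antichain. Regular functions can be identified exactly with membership queries, in time polynomial in their number of extremal points (Boros et al., 1997), but this number can be exponential. Frankl and Kupavskii (2020) approximate shifted families by juntas under additional intersection conditions. We know of no earlier polynomial bound for learning all regular functions from random examples.

**Probabilistic tools.** Our coordinates come from the dyadic quantile construction of Komlós, Major and Tusnády (1975). The analysis of the ranking uses an inequality in the style of Talagrand (1993). We prove it by the semigroup method of Ledoux (1994), which Klartag et al. (2016) adapted to graphs.

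## 2 The Team Prediction Problem

Let $1\le k\le n/2$ and $p=k/n$. A *team* is a $k$-subset of $[n]$. An instance consists of a strict total order $\succ$ on the teams and probabilities $P_{A,B}=1-P_{B,A}$, with $P_{A,B}>1/2$ whenever $A\succ B$. A *duel* is an ordered pair $(A,B)$ of disjoint teams. Team $A$ wins it with probability $P_{A,B}$, independently of the past. Feedback is *deterministic* if $P_{A,B}\in\{0,1\}$ for all $A\ne B$. We make the two assumptions of Cohen et al. (2021).

**Strong stochastic transitivity:** If $A\succ B\succ C$, then $P_{A,C}\ge\max\{P_{A,B},P_{B,C}\}$.

**Consistency:** There is a ranking of the players such that $S\cup\{a\}\succ S\cup\{b\}$ whenever $a$ is ranked above $b$ and $S$ consists of $k-1$ other players.

The learner does not know this ranking. In the analysis we number the players from best to worst, unless stated otherwise.

We encode a duel as $x=\mathbf 1_A-\mathbf 1_B\in\{-1,0,1\}^n$. Let $\Omega$ be the set of duels and put $f(x)=P_{A,B}$. Expectations are over a uniform $x\in\Omega$, and $\|g\|^2=\mathbb E\,g(x)^2$.

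A learner outputs $\hat f:\Omega\to[0,1]$. Its *risk* is the expected value of $\|\hat f-f\|^2$. With deterministic feedback and risk $\varepsilon$, rounding $\hat f$ names the wrong winner in at most a $4\varepsilon$ fraction of all duels, in expectation. Let $N^*(n,k,\varepsilon)$ be the least number of duels with which some adaptive randomized learner has risk at most $\varepsilon$ on every instance.

Logarithms are binary. The letters $c,C$ denote positive absolute constants that may change between uses, and $\lesssim$ hides such a constant. Throughout, $0<\varepsilon\le1/2$ and
$$L=\lceil\log(k/\varepsilon)\rceil .$$

**Theorem 1.** *For all $n,k,\varepsilon$,*
$$N^*(n,k,\varepsilon)\le C\,\frac{n\log(1/\varepsilon)}{\varepsilon}+\exp\big(C(L/\varepsilon)^{2/3}\big),$$
*and uniformly random duels achieve this bound. If $k^{-1/4}\le\varepsilon\le c$, then*
$$N^*(n,k,\varepsilon)\ge c\,\frac n\varepsilon+c\exp\big(c(L/\varepsilon)^{2/3}\big).$$

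Theorem 1 combines Theorems 4, 5 and 6 below. The upper bound uses only one property of $f$. Write $x^{ij}$ for $x$ with coordinates $i$ and $j$ exchanged. Call $g:\Omega\to[0,1]$ *shifted* if $g(x^{ij})\ge g(x)$ whenever $i<j$ and $x_i<x_j$.

**Lemma 1.** *The function $f$ is shifted.*

*Proof.* Let $A'\succ A$. If $B$ is worse than both teams or better than both, SST gives $P_{A',B}\ge P_{A,B}$. Otherwise $P_{A',B}\ge1/2\ge P_{A,B}$. So $P$ is nondecreasing in its first argument, and hence nonincreasing in its second. By consistency, the exchange weakly improves the first team and weakly worsens the second. ∎

The coordinates of $x$ are exchangeable, sum to zero and have variance $2p$. Their covariance matrix therefore has largest eigenvalue $2pn/(n-1)\le4p$. Thus, for all $v\in\mathbb R^n$ and $g:\Omega\to\mathbb R$,
$$\mathbb E(v\cdot x)^2\le4p\sum_iv_i^2\qquad\text{and}\qquad\sum_i\big(\mathbb E[g(x)x_i]\big)^2\le4p\|g\|^2.\tag{1}$$

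## 3 Splits: A Low-Dimensional Description of Consistent Instances

In this section the ranking is treated as known. We write a random duel as a function of independent variables, and show that a shifted function depends on them in a simple way.

**Two strings.** Describe $(A,B)$ by two binary strings. The first is the indicator of $A$. The second is the indicator of $B$ within the list $[n]\setminus A$, read from worst to best. If a string has more ones than zeros, replace it by its reversed complement.

The two strings are independent. Each is uniform among the strings of some length $m$ with some number $\kappa\le\min\{k,m/2\}$ of ones. We discard a string with $\kappa=0$. In either string, changing an adjacent $01$ to $10$ performs an exchange of the kind in the definition of shiftedness. Hence a shifted function weakly increases whenever a one moves to the left.

**Splits.** For each string, a *node* is a pair $v=(d,r)$ with $d\ge0$, $2^d<m$ and $1\le r\le2^d$. It represents the set $I_v$ of integers in $((r-1)m2^{-d},\,rm2^{-d}]$. Bisecting this interval divides $I_v$ into two halves whose sizes differ by at most one. We call $d$ the *depth* of $v$, and call $v$ *shallow* if $d<L$. The *level* of $v$ is
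$$j(v)=\big\lfloor\log\min\{r,\,2^d+1-r\}\big\rfloor .$$
Each depth has at most $2^{j+1}$ nodes of level $j$. A node has high level if it is short compared with its distance from the ends of the string.

Let $S_v$ be the number of ones in $I_v$, and $X_v$ the number in its left half. Given $S_v$, the variable $X_v$ is hypergeometric. Take independent uniform variables $\xi_v\in[0,1]$. Working down from the root, let $X_v$ be the $\xi_v$-quantile of its conditional law. Doing this for both strings produces a uniform duel $x(\xi)$, so we may regard functions on $\Omega$ as functions of $\xi$.

Given $x$, the variables $\xi_v$ are independent and uniform on explicit intervals. A learner can therefore sample them.

**Resolution.** Let $\mathcal P_0$ be the trivial partition of $[0,1]$. For $t\ge1$, define $\mathcal P_t$ as follows. Cut $[0,1/2]$ at the points $2^{-a}$ for $1\le a\le4^t$. Divide each piece, except the one containing $0$, into $2^t$ equal cells, and reflect the result about $1/2$. These partitions are nested, and $\mathcal P_t$ has at most $16^t$ cells, each of length at most $2^{-t}$.

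Let $E_{v,t}$ average $\xi_v$ over its cell of $\mathcal P_t$ while keeping the other variables fixed. Define
$$\operatorname{Inf}_{v,t}(g)=\|g-E_{v,t}g\|^2 .$$
For $t=0$ this is the usual influence of $\xi_v$.

**Lemma 2.** *For every shifted $g$ and all $j,t\ge0$,*
$$\sum_{v\text{ not shallow}}\operatorname{Inf}_{v,0}(g)\lesssim\varepsilon\qquad\text{and}\qquad\sum_{v\text{ shallow},\ j(v)=j}\operatorname{Inf}_{v,t}(g)\lesssim\sqrt L\,2^{-j/2-t}.$$

There are up to about $L2^j$ variables in the second sum. Monotonicity in each variable would only give the bound $\sqrt L\,2^{j/2}$. The sign of the exponent changes because the effects of the splits at one depth telescope along the ranking.

Choose an orthonormal basis of $L^2[0,1]$ as follows. It contains the constant function, which has *degree* $0$. For each $t\ge1$, it contains at most $16^t$ functions of degree $t$, which are constant on the cells of $\mathcal P_t$ and have mean zero on the cells of $\mathcal P_{t-1}$. Products of these functions, with one factor per node, form an orthonormal basis $(\psi_\alpha)$ for functions of $\xi$. Let $t_v(\alpha)$ be the degree of the factor at $v$, and put
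$$J=\Big\lceil\tfrac23\log\tfrac1{\varepsilon\sqrt L}\Big\rceil,\qquad W=L2^J,\qquad w(\alpha)=\sum_{v:\,t_v(\alpha)\ge1}\big(t_v(\alpha)+j(v)-J\big)_+ .$$
The integer $J$ may be negative. Let $\mathcal I$ consist of those $\alpha$ with $w(\alpha)\le W$ whose nonconstant factors are all at shallow nodes.

**Theorem 2.** *We have $|\mathcal I|\le\exp(C(L/\varepsilon)^{2/3})$, and every shifted $g$ satisfies*
$$\sum_{\alpha\notin\mathcal I}\langle g,\psi_\alpha\rangle^2\lesssim\varepsilon .$$

## 4 Stochastic Setting

We now remove the assumption that the ranking is known. Define the *score* of player $i$ by $\beta_i=\mathbb E[f(x)x_i]$. Since $f$ is shifted, for $i<j$ we have
$$\beta_i-\beta_j=\tfrac12\,\mathbb E\big[(f(x)-f(x^{ij}))(x_i-x_j)\big]\ge\tfrac12\,\mathbb E\big|f(x)-f(x^{ij})\big|.\tag{2}$$

So two players with close scores are nearly interchangeable. With about $n$ duels, however, the learner may misplace almost every player, and adding up (2) over all the mistakes loses too much. The next theorem bounds their joint effect. For a permutation $\pi$, write $x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$.

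**Theorem 3.** *Let $\eta>0$, suppose that $|z_i-\beta_i|\le p\eta$ for all $i$, and let $\pi$ list the players in nonincreasing order of $z$. Then*
$$\mathbb E\big|f(x)-f(x^\pi)\big|\lesssim(\eta\sqrt k)^{1/2}.$$

**The algorithm.** The learner estimates the scores from random duels and sorts the players. It then treats this order as correct and estimates the coefficients indexed by $\mathcal I$ from fresh random duels. A slower variant tries every score vector in a net and selects one by validation.

**Theorem 4.** *Let $D=\exp(C(L/\varepsilon)^{2/3})$. Risk at most $\varepsilon$ can be achieved on every instance*

1. *from $O(n\varepsilon^{-4}\log(n/\varepsilon))+D$ uniformly random duels, in time $\operatorname{poly}(n,D)$, which is at most $\operatorname{poly}(n)\,2^{O(1/\varepsilon^2)}$;*
2. *from $O(n\varepsilon^{-1}\log(1/\varepsilon))+D$ uniformly random duels, with no bound on the time.*

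*Both statements hold for every $f:\Omega\to[0,1]$ that is shifted under some ranking.*

The linear term is needed even when the order is additive.

**Theorem 5.** *If $\varepsilon\le c$, every learner with risk at most $\varepsilon$ on all instances with an additive order uses $\Omega(n/\varepsilon)$ duels.*

## 5 Deterministic Setting

The second term of Theorem 1 is needed even without noise.

**Theorem 6.** *Let $k$ be sufficiently large and $k^{-1/4}\le\varepsilon\le c/\sqrt{\log k}$. For every $n\ge2k$, every adaptive learner with risk at most $\varepsilon$ uses at least $\exp(c(L/\varepsilon)^{2/3})$ duels. This holds even if feedback is deterministic and the ranking of the players is known.*

The construction places $q$ checkpoints in each of about $\log k$ dyadic ranges of the ranking. The type of a team records roughly how many of its members precede each checkpoint. Teams are ordered by a weighted sum of these records, and ties between types are broken at random. A random duel is such a tie with probability $\Omega(q^{-3/2}/\sqrt{\log k})$, while each type has probability $2^{-\Omega(q\log k)}$.

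*Proof of Theorem 1.* The upper bound is part 2 of Theorem 4. The lower bound follows from Theorems 5 and 6. If $\varepsilon$ is too large for Theorem 6, then $(L/\varepsilon)^{2/3}\lesssim\log k$. With a small enough constant, the exponential term is then at most $n$, and Theorem 5 suffices. ∎

**Corollary 1.** *For every $k$, risk $O(1/\sqrt{\log n})$ can be achieved in polynomial time from $O(n\log^3n)$ random duels. If $k\ge n^{\Omega(1)}$, no learner using $\operatorname{poly}(n)$ duels achieves risk $o(1/\sqrt{\log n})$.*

*Proof.* For $\varepsilon=C'/\sqrt{\log n}$ with $C'$ large, we have $D\le n$ in Theorem 4. For the second claim, we may increase $\varepsilon$ to at least $k^{-1/4}$ and apply Theorem 6. ∎

The learner can also recover comparisons that no duel can test. When $k\gg\sqrt n$, almost all pairs of teams share a player and cannot meet. As long as $k=o(n)$, almost all of these pairs can still be ordered correctly.

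**Corollary 2.** *With deterministic feedback, the duels of Theorem 4 suffice to output a total order on all $\binom nk$ teams that disagrees with $\succ$ on an expected $O(\varepsilon+(k/n)^{2/3})$ fraction of all pairs of teams.*

## 6 Extensions and Discussion

**Regular Boolean functions.** A monotone function $g:\{0,1\}^m\to\{0,1\}$ is *regular*, or *2-monotonic*, if its variables can be ordered so that moving a one to an earlier position never decreases $g$. In voting theory these functions are the complete simple games. They include all monotone halfspaces.

**Corollary 3.** *Regular functions with an unknown variable order can be learned from uniform random examples, with expected error $\varepsilon$, in time $\operatorname{poly}(m)\,2^{O(1/\varepsilon^2)}$.*

*Proof.* Take $k=m^2$ and $n=2k$. Identify the variables with $m$ of the players, and let $f(x)$ be $g$ applied to the indicator of $A$ on these players. Then $f$ is shifted when the other players are ranked last.

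A pattern with $a$ ones has probability $(k)_a(k)_{m-a}/(2k)_m$, in falling-factorial notation. This lies between $2^{-m-1}$ and $2^{-m+1}$. Rejection sampling and random completion therefore turn uniform examples into uniform duels with constant overhead.

Apply part 1 of Theorem 4. To predict on an input, complete it to a duel at random and round $\hat f$. The error is at most $8$ times the risk. ∎

**Scope.** The risk is an average over uniformly random duels. The upper bounds transfer, with a factor $K$ in the risk, to any test distribution of density at most $K$. They do not identify a Condorcet winning team, which must beat every opponent.

**Open questions.** We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 1 is needed, or whether the bound in part 2 of Theorem 4 can be reached in time $\operatorname{poly}(n,D)$.

# Appendix

We use Chernoff bounds for hypergeometric variables. These hold in the same form as for binomial variables (Hoeffding, 1963).

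## A Proofs of Section 3

Until the proof of Theorem 2, fix one of the two strings and call it $y$. Put $\rho=\kappa/m\le1/2$ and $\mu_d=\kappa2^{-d}$. A node of depth $d$ has $m2^{-d-1}\le|I_v|\le m2^{1-d}$, so $\mu_d/2\le\mathbb ES_v\le2\mu_d$.

**Lemma 3.** *Fix all variables other than $\xi_v$. Then a shifted function is a nondecreasing function of $X_v$.*

*Proof.* Consider any node $u$. By adding a one at a uniformly random empty position, we can couple the laws of $X_u$ given $S_u=s$ and given $S_u=s+1$ so that the second variable exceeds the first by $0$ or $1$. The same relation then holds between their quantiles.

By induction from the leaves, raising the count of an interval by one, with all variables inside it fixed, changes exactly one zero to a one. So raising $X_v$ by one moves a one from the right half of $I_v$ to the left half. ∎

Let $Y_v=X_v-\mathbb E[X_v\mid S_v]$. For a shifted $g$, put $a_v=\mathbb E[gY_v]$. Let $a_{d,j}$ be the sum of $a_v$ over the nodes of depth $d$ and level $j$.

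**Lemma 4.** *All $a_v$ are nonnegative. Moreover, $\sum_ja_{d,j}\le\mu_d$ for every $d$, and $\sum_da_{d,j}^2/\mu_d\le2^{1-j}$ for every $j$.*

*Proof.* Let $b_i=\mathbb E[g\mid y_i=1]-\mathbb Eg$. Moving a one to the left does not decrease $g$, so $b_1\ge\dots\ge b_m$. Also $b_1-b_m\le1$.

The covariance matrix of $y$ has largest eigenvalue $\rho(1-\rho)m/(m-1)\le\rho$. Since $\rho\sum_ib_i^2=\operatorname{Cov}(g,\sum_ib_iy_i)$, Cauchy–Schwarz gives
$$\rho\sum_ib_i^2\le\operatorname{Var}g\le\tfrac14 .$$

If a half of $I_v$ is empty, then $a_v=0$. Otherwise, let the halves have sizes $M_0,M_1$, and let $\bar b_0,\bar b_1$ be the averages of $b$ on them. Then
$$a_v=\rho\,\frac{M_0M_1}{M_0+M_1}\,(\bar b_0-\bar b_1),\qquad\text{so}\qquad0\le a_v\le\mu_d\,(b_{\min I_v}-b_{\max I_v}).\tag{3}$$
Summing (3) over one depth proves the first bound.

Now let $j\ge1$, and consider only depths that contain a node of level $j$. Put $u_d=2^{j-1-d}m\le m/2$. Every position $i$ in such a node satisfies $\min\{i,m+1-i\}\ge u_d$. Define
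$$\delta(u)=b_{\lceil u\rceil}-b_{m+1-\lceil u\rceil}\qquad(0<u\le m/2).$$
This function is nonnegative and nonincreasing, and $\rho\int_0^{m/2}\delta^2\le2\rho\sum_ib_i^2\le1/2$. Summing (3) gives $a_{d,j}\le\mu_d\delta(u_d)$. We have $\mu_d=2^{1-j}\rho u_d$, and the intervals $(u_d/2,u_d]$ are disjoint. Hence
$$\sum_d\frac{a_{d,j}^2}{\mu_d}\le2^{1-j}\rho\sum_du_d\,\delta(u_d)^2\le2^{2-j}\rho\int_0^{m/2}\delta^2\le2^{1-j}.$$

For $j=0$, note that the $Y_v$ are martingale differences when the nodes are listed by depth. They are therefore orthogonal, and $\mathbb EY_v^2\le\mathbb ES_v/4\le\mu_d$. Bessel's inequality gives $\sum_va_v^2/\mu_{d(v)}\le1$. Each depth has at most two nodes of level $0$, so the claim follows. ∎

**Lemma 5.** *Place $S$ ones uniformly among $M$ positions. Let $X$ count the ones among the first $M_0$ positions, where $|M_0-M/2|\le1/2$. Suppose that $h=\mathbf 1[X\ge s]$ is not constant, where $s$ is an integer. Put $\nu=\min\{S,M-S\}$ and $\theta=\min\{\mathbb Eh,1-\mathbb Eh\}$. Then*
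$$\operatorname{Cov}(h,X)\gtrsim\theta\sqrt{\nu\log(1/\theta)}.$$

*Proof.* By exchanging zeros and ones, assume that $S=\nu\ge1$. Put $B_N(z)=2^{-N}\binom Nz$. For $N\ge1$ and $0\le z\le N$, Stirling's formula gives
$$cN^{-1/2}e^{-C(z-N/2)^2/N}\le B_N(z)\le N^{-1/2}.$$
We have $\Pr[X=z]=B_\nu(z)B_{M-\nu}(M_0-z)/B_M(M_0)$ and $M-\nu\ge M/2\ge\nu$. Therefore
$$c\nu^{-1/2}e^{-C(z-\nu/2)^2/\nu}\le\Pr[X=z]\le C\nu^{-1/2}\qquad(0\le z\le\nu).\tag{4}$$

Let $G=\mathbb E[X\mid h=1]-\mathbb E[X\mid h=0]\ge1$. Then $\operatorname{Cov}(h,X)=\theta(1-\theta)G$, so it suffices to show that $\log(1/\theta)\lesssim G^2/\nu$.

Put $\tau=s-1/2$. The number $G$ is the sum of the two conditional means of $|X-\tau|$, so $G\ge\mathbb E|X-\tau|$. The upper bound in (4) now gives $G\gtrsim\sqrt\nu$. Since $|\mathbb EX-\nu/2|\le1/4$, we also get $|\tau-\nu/2|\le2G$.

Suppose that $\tau$ is at distance at least $\sqrt\nu$ from both $0$ and $\nu$. Then each side of $\tau$ contains at least $\sqrt\nu/2$ possible values within $O(G)$ of $\nu/2$. By (4), $\theta\ge ce^{-CG^2/\nu}$, which suffices because $G^2\gtrsim\nu$.

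Otherwise $2G\ge\nu/2-\sqrt\nu$. Together with $G\ge1$, this gives $G\gtrsim\nu$. A single value in (4) then yields $\log(1/\theta)\lesssim\nu\lesssim G^2/\nu$. ∎

**Proof of Lemma 2.** First let $h=\mathbf 1[\xi>\tau]$ on $[0,1]$, with $\theta=\min\{\tau,1-\tau\}>0$. The squared error of averaging $h$ over $\mathcal P_t$ is at most $\theta$. It is also at most the length of a cell containing $\tau$. If $t\ge1$ and $\theta>2^{-4^t}$, this length is at most $2^{-t}\theta$. In all other cases, $\sqrt{\log(1/\theta)}\ge2^t$. Hence
$$\|h-\mathbb E[h\mid\mathcal P_t]\|^2\le2^{-t}\min\big\{1,\ \theta\sqrt{\log(1/\theta)}\big\}.\tag{5}$$

Each $\operatorname{Inf}_{v,t}$ is convex, and $g=\int_0^1\mathbf 1[g>s]\,ds$ is an average of shifted Boolean functions. So we may assume that $g$ is Boolean.

Fix all variables except $\xi_v$. This determines $\nu_v=\min\{S_v,|I_v|-S_v\}$. By Lemma 3, $g$ is either constant or a threshold function of $X_v$, and hence of $\xi_v$. In the second case $\nu_v\ge1$. By (5) and Lemma 5, the conditional contribution to $\operatorname{Inf}_{v,t}(g)$ is then at most
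$$2^{-t}\min\big\{1,\ C\operatorname{Cov}_{\xi_v}(g,X_v)/\sqrt{\nu_v}\big\}.$$

The conditional covariance is nonnegative and has expectation $a_v$. Both $S_v$ and $|I_v|-S_v$ have mean at least $\mu_d/2$, so $\Pr[\nu_v<\mu_d/4]\le2e^{-\mu_d/16}$. We obtain two bounds:
$$\operatorname{Inf}_{v,t}(g)\lesssim2^{-t}a_v,\qquad\operatorname{Inf}_{v,t}(g)\lesssim2^{-t}\Big(\frac{a_v}{\sqrt{\mu_d}}+e^{-\mu_d/16}\Big).\tag{6}$$

By the first bound and Lemma 4, the nodes that are not shallow contribute $O(\sum_{d\ge L}\mu_d)=O(\varepsilon)$.

Now consider shallow nodes of level $j$. We may assume $j<L$, since otherwise there are none. At depths with $\mu_d<32L$, use the first bound in (6). The values $\mu_d$ at these depths sum to at most $64L$, so Lemma 4 gives
$$\sum_da_{d,j}\le\Big(\sum_d\mu_d\Big)^{1/2}\Big(\sum_d\frac{a_{d,j}^2}{\mu_d}\Big)^{1/2}\lesssim\sqrt L\,2^{-j/2}.$$

At the remaining depths, use the second bound. There are at most $L$ of them, so $\sum_da_{d,j}/\sqrt{\mu_d}\lesssim\sqrt L\,2^{-j/2}$. There are fewer than $2^L$ shallow nodes, so the exponential terms sum to at most $2^Le^{-2L}\le2^{-j/2}$. Adding the bounds for the two strings completes the proof. ∎

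**Proof of Theorem 2.** By Parseval's identity,
$$\operatorname{Inf}_{v,t}(g)=\sum_{\alpha:\,t_v(\alpha)>t}\langle g,\psi_\alpha\rangle^2.$$
By Lemma 2, the indices with a nonconstant factor at a node that is not shallow have total squared coefficient $O(\varepsilon)$. Summing over the other indices, Lemma 2 gives
$$\begin{aligned}\sum_\alpha w(\alpha)\langle g,\psi_\alpha\rangle^2&\lesssim\sqrt L\sum_{j\ge0,\,t\ge1}(t+j-J)_+\,2^{-j/2-t}\\&\lesssim\sqrt L\sum_{s>J}(s-J)\,2^{-s/2}\ \lesssim\ \sqrt L\,2^{-J/2},\end{aligned}$$
where we grouped the terms by $s=t+j$. Hence the indices with $w(\alpha)>W$ contribute $O(L^{-1/2}2^{-3J/2})=O(\varepsilon)$.

To count $\mathcal I$, use $\mathbf 1[w(\alpha)\le W]\le32^{W-w(\alpha)}$. This gives
$$|\mathcal I|\le32^W\prod_{v\text{ shallow}}Z_{j(v)},\qquad Z_j=1+\sum_{t\ge1}16^t\,32^{-(t+j-J)_+}.$$
For $j\ge J$ we have $Z_j=1+32^{J-j}$. For $j<J$ we have $Z_j\le3\cdot16^{J-j}$. The two strings together have at most $4L2^j$ shallow nodes of level $j$. Therefore
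$$\log|\mathcal I|\lesssim W+L\sum_{j<J}2^j(J-j)+L\sum_{j\ge J}2^j32^{J-j}\lesssim W\le2(L/\varepsilon)^{2/3}.\qquad∎$$

## B Algorithms and Proofs of Section 4

We first show that exchanges far from both ends of the ranking rarely matter, even if they are chosen after seeing the duel.

**Lemma 6.** *Let $g$ be shifted and Boolean. Let $h\le n/2$ be an integer with $\mu=ph\ge1$. Let $\partial$ be the set of duels $x$ such that $g(x^{ij})\ne g(x)$ for some $h<i<j\le n-h$. Then $\Pr[\partial]\le18/\sqrt\mu$.*

*Proof.* Consider pairs $(a,b)$ with $a\le h$ and $b>n-h$. Call such a pair *rising* if $(x_a,x_b)=(-1,1)$, and *falling* if $(x_a,x_b)=(1,-1)$. Let $U(x)$ and $V(x)$ count the rising and falling pairs.

Each of $U,V$ is a product of two variables with mean $\mu$ and variance at most $\mu$. Hence both $\mathbb E|U-\mu^2|$ and $\mathbb E|V-\mu^2|$ are at most $2\mu^{3/2}+\mu\le3\mu^{3/2}$.

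For letters $s<t$ in $\{-1,0,1\}$, no step of the following chain on positions $a<i<j<b$ decreases $g$:
$$(-1,t,s,1)\to(s,t,-1,1)\to(s,t,1,-1)\to(s,1,t,-1)\to(1,s,t,-1).$$
Consequently, if $x\in\partial$ and $g(x)=0$, exchanging any rising pair changes $g$. Likewise, if $x\in\partial$ and $g(x)=1$, exchanging any falling pair changes $g$.

Let $K$ be the expected number of rising pairs whose exchange changes $g$. Exchanges preserve the uniform measure, so $K$ is also the expected number of such falling pairs. For the same reason, $K=\mathbb E[g\,(V-U)]\le6\mu^{3/2}$. Thus
$$\mu^2\Pr[\partial]\le\mathbb E[U\mathbf 1_\partial(1-g)]+\mathbb E[V\mathbf 1_\partial\,g]+6\mu^{3/2}\le2K+6\mu^{3/2}\le18\mu^{3/2}.\qquad∎$$

Fix a partition of the players into blocks. Give each pair $i<j$ inside a block $T$ the weight $w_{ij}=1/|T|$, and give all other pairs weight zero. Define
$$\nabla_{ij}g(x)=g(x)-g(x^{ij}),\qquad\Gamma g=\tfrac12\sum_{i<j}w_{ij}(\nabla_{ij}g)^2 .$$
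Let $\Pi$ be the operator that averages over all permutations preserving each block.

**Lemma 7.** *Every $g:\Omega\to\{0,1\}$ satisfies $\|g-\Pi g\|^2\le2\,\mathbb E\sqrt{\Gamma g}$.*

*Proof.* Let $\mathcal L=\sum_{i<j}w_{ij}\nabla_{ij}$, and let $H_t=e^{-t\mathcal L}$ be the associated Markov semigroup. In every representation of the symmetric group on $T$, the nonzero eigenvalues of $\sum_{i<j\in T}(\mathrm{id}-(i\,j))$ are at least $|T|$ (Diaconis and Shahshahani, 1981). The operators of different blocks commute, so $\mathcal L\succeq I-\Pi$.

The sum of all transpositions of a block is central in its group algebra. So $H_t$ commutes with every $\nabla_{ij}$ of positive weight, and Jensen's inequality gives $\Gamma(H_su)\le H_s\Gamma u$ for all $u$. It follows that
$$\frac d{ds}H_s\big[(H_{t-s}g)^2\big]=2H_s\Gamma(H_{t-s}g)\ge2\Gamma(H_tg).$$
Integrating over $s\in[0,t]$ gives $2t\,\Gamma(H_tg)\le H_t(g^2)-(H_tg)^2\le1/4$. By Cauchy–Schwarz,
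$$\begin{aligned}(1-e^{-1})\|g-\Pi g\|^2&\le\langle g,g-H_1g\rangle=\int_0^1\tfrac12\sum_{i<j}w_{ij}\,\mathbb E[\nabla_{ij}g\,\nabla_{ij}H_tg]\,dt\\&\le\mathbb E\sqrt{\Gamma g}\int_0^1\frac{dt}{\sqrt{8t}} .\end{aligned}$$
The last integral equals $1/\sqrt2$, which proves the claim. ∎

**Lemma 8.** *Suppose that the scores within each block differ by at most $p\eta$. Then every permutation $\sigma$ that preserves each block satisfies $\mathbb E|f(x)-f(x^\sigma)|\lesssim(\eta\sqrt k)^{1/2}$.*

*Proof.* Let $g_\tau=\mathbf 1[f>\tau]$. This function is Boolean, and $\Pi g_\tau$ is invariant under $\sigma$. So Lemma 7 gives
$$\mathbb E|f(x)-f(x^\sigma)|\le4\int_0^1\|g_\tau-\Pi g_\tau\|^2\,d\tau\le8\int_0^1\mathbb E\sqrt{\Gamma g_\tau}\,d\tau .$$

Put a pair $i<j$ in class $s\ge1$ if $2^s\le p\min\{i,n+1-j\}<2^{s+1}$. Put the remaining pairs in class $0$. Only classes $s\le\log k$ occur. Write $\Gamma=\sum_s\Gamma_s$ accordingly.

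Lemma 6 with $h=\lceil2^s/p\rceil-1$ shows that $\Pr[\Gamma_sg_\tau>0]\lesssim2^{-s/2}$ for each nonempty class $s\ge1$. For $s=0$ this bound is trivial.

Every pair of class $s$ contains one of the first or last $2^{s+1}/p$ players. The pairs containing a given player have total weight at most one. So class $s$ has total weight at most $2^{s+2}/p$, and (2) gives
$$\int_0^1\mathbb E\,\Gamma_sg_\tau\,d\tau\le2^{s+2}\eta .$$
By Cauchy–Schwarz,
$$\int_0^1\mathbb E\sqrt{\Gamma g_\tau}\,d\tau\le\sum_s\int_0^1\mathbb E\sqrt{\Gamma_sg_\tau}\,d\tau\lesssim\sum_{s\le\log k}\sqrt{2^{-s/2}\,2^s\eta}\lesssim k^{1/4}\sqrt\eta .\qquad∎$$

**Proof of Theorem 3.** The scores are nonincreasing by (2). Sorting does not increase the maximum distance between two vectors, so $|z_{\pi(r)}-\beta_r|\le p\eta$. Hence $|\beta_{\pi(r)}-\beta_r|\le\delta:=2p\eta$ for all $r$.

Cut the real line into cells $[\gamma,\gamma+3\delta)$ with $\gamma\in3\delta\mathbb Z$. Say that $r$ crosses $\gamma$ *downward* if $\beta_{\pi(r)}<\gamma\le\beta_r$, and *upward* if $\beta_r<\gamma\le\beta_{\pi(r)}$. Each $r$ crosses at most one cut. Since $\pi$ is a bijection, each cut is crossed equally often in the two directions.

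At each cut, pair the downward crossings with the upward ones, and let $\sigma$ exchange the members of every pair. Then $\sigma$ preserves blocks of size at most two in which the scores differ by at most $2\delta$. The permutation $\pi\sigma$ sends every player to a player whose score lies in the same cell. Since $\pi=(\pi\sigma)\sigma$, two applications of Lemma 8 and the triangle inequality finish the proof. ∎

**The subroutine Fit.** Its input is a permutation $\pi$ and $N$ random duels. Each duel $x$ comes with the indicator $o$ that its first team won.

1. For each observation $(x,o)$, sample $\xi$ conditionally on $x(\xi)=x^\pi$.
2. For each $\alpha\in\mathcal I$, let $\hat\gamma_\alpha$ be the average of $o\,\psi_\alpha(\xi)$ over the observations.
3. Return the function $x\mapsto\sum_{\alpha\in\mathcal I}\hat\gamma_\alpha\,\mathbb E[\psi_\alpha(\xi)\mid x(\xi)=x^\pi]$, clipped to $[0,1]$.

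The set $\mathcal I$ is closed under replacing a factor by the constant, so it can be listed one node at a time. Its factors have degree at most $W+J\le2W$. Each conditional expectation in step 3 is a product of averages of explicit step functions over intervals. Hence running Fit and evaluating its output take $\operatorname{poly}(n,N,2^W)$ arithmetic operations.

**Proof of Theorem 4.** It suffices to reach risk $O(\varepsilon)$ and then rescale $\varepsilon$. Put $\eta=\varepsilon^2/\sqrt k$. Call $z\in\mathbb R^n$ *good* if $|z_i-\beta_i|\le p\eta$ for all $i$.

Let $\pi$ sort a good vector, and define $F$ by $F(x^\pi)=f(x)$. Theorem 3 gives $\|F-f\|^2\lesssim\varepsilon$. By Theorem 2, $F$ is therefore within squared distance $O(\varepsilon)$ of the span of $(\psi_\alpha)_{\alpha\in\mathcal I}$.

Each $\hat\gamma_\alpha$ is unbiased for $\langle F,\psi_\alpha\rangle$ and has variance at most $1/N$. Conditional expectation and clipping do not increase the error. So Fit has risk $O(\varepsilon)+|\mathcal I|/N$. We take $N=\lceil|\mathcal I|/\varepsilon\rceil$, which is at most $D$ for a suitable constant $C$.

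*Part 1.* Let $z_i$ be the average of $o\,x_i$ over $N_1$ separate random duels. These terms have mean $\beta_i$, absolute value at most $1$ and variance at most $2p$. Since $p\eta^2=\varepsilon^4/n$, Bernstein's inequality shows that $z$ is good except with probability $2n\exp(-cN_1\varepsilon^4/n)$. This is at most $\varepsilon$ for some $N_1=O(n\varepsilon^{-4}\log(n/\varepsilon))$. Sort by $z$ and run Fit. The second form of the time bound follows from $(L/\varepsilon)^{2/3}\le L+\varepsilon^{-2}$.

*Part 2.* Let $\mathcal Z=\{z\in(p\eta\mathbb Z)^n:\sum_iz_i^2\le4p\}$. By (1), rounding $\beta$ towards zero gives a good member of $\mathcal Z$. After scaling, $\mathcal Z$ is the set of integer points in a ball of radius $2\sqrt n/\varepsilon^2$. A volume comparison gives $|\mathcal Z|\le(C/\varepsilon^2)^n$.

Run Fit on the same $N$ duels for the order given by each $z\in\mathcal Z$. Return the candidate with the least squared error on $N_2$ fresh random duels.

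For a fixed candidate $h$, the variable $(h(x)-o)^2-(f(x)-o)^2$ has mean $\|h-f\|^2$, absolute value at most $1$ and variance at most $4\|h-f\|^2$. Take
$$N_2=\big\lceil C\varepsilon^{-1}\log(|\mathcal Z|/\varepsilon)\big\rceil=O\big(n\varepsilon^{-1}\log(1/\varepsilon)\big).$$
By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon$ every empirical mean is within $(\|h-f\|^2+\varepsilon)/2$ of its expectation. The selected candidate then has error at most $3\min_h\|h-f\|^2+2\varepsilon$. The expectation of this minimum is $O(\varepsilon)$, because one candidate comes from a good vector. ∎

**Proof of Theorem 5.** We use Assouad's method. In this proof, the names of the players do not indicate their ranks.

Let $n'=\lfloor n/2\rfloor$, choose $\omega\in\{\pm1\}^{n'}$ uniformly, and let $0<\lambda\le1/(8\sqrt k)$. Give players $2i-1$ and $2i$ the values $\lambda\omega_i$ and $-\lambda\omega_i$, and give a leftover player the value $0$. Then add $\lambda2^{-l}$ to the value of each player $l$, which removes all ties between teams. Call the resulting values $v$, and set
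$$P_{A,B}=\tfrac12+\tfrac14\max\big\{-1,\min\{1,v(A)-v(B)\}\big\}.$$
This instance is additive and satisfies SST.

We have $x_{2i-1}\ne x_{2i}$ with probability at least $p$. Condition on two such values. The other coordinates are exchangeable and their unperturbed values sum to zero. Their unperturbed contribution to $v\cdot x$ therefore has second moment at most $4k\lambda^2$. With probability at least $3/4$, it is at most $1/2$ in absolute value. In that case no clipping occurs, and exchanging the pair changes $f$ by at least $\lambda/4$. By (2),
$$\omega_i(\beta_{2i-1}-\beta_{2i})\ge p\lambda/16 .$$

Given $\hat f$, let $\hat\omega_i$ be the sign of $\mathbb E[\hat f(x)(x_{2i-1}-x_{2i})]$, with ties broken arbitrarily. Applying (1) to $\hat f-f$ gives
$$\|\hat f-f\|^2\gtrsim p\lambda^2\,|\{i:\hat\omega_i\ne\omega_i\}|.$$

Flipping $\omega_i$ changes a winning probability by at most $\lambda$, and only in duels that involve the $i$th pair. All probabilities lie in $[1/4,3/4]$, and a duel involves at most $2k$ pairs. For a learner with $N$ duels, the Kullback–Leibler divergences from the transcript under $\omega$ to the transcripts under its $n'$ neighbors therefore sum to at most $12k\lambda^2N$.

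If this sum is at most $n'/2$, Pinsker's inequality bounds the average total variation distance by $1/2$. The expected number of wrong signs is then at least $n'/4$, so the risk is $\Omega(k\lambda^2)$. Taking $k\lambda^2=C\varepsilon$ with $C$ large proves the theorem. This choice is allowed when $\varepsilon\le c$. ∎

## C Proofs of Section 5

**Proof of Theorem 6.** Let $\ell=\lfloor(\log k)/4\rfloor$. An integer $1\le q\le k^{1/6}$ will be chosen at the end.

*Checkpoints.* Put $b=\lceil\sqrt k/(pq)\rceil$, $t_0=qb$ and $m=q\ell$. Let $t_1<\dots<t_m$ be the numbers $2^sb(q+r)$ with $0\le s<\ell$ and $1\le r\le q$. Then $pt_1\ge\sqrt k$ and $pt_m\le2k^{3/4}$. In particular, $t_m\le n/10$ for large $k$.

Let $\mu_i=p(t_i-t_{i-1})\ge k^{1/3}$ and $w_i=c_0\sqrt{\mu_i}$, where $c_0$ is a small constant. For large $k$ we have $w_i\ge1$. Given offsets $u_i\in[0,1)$, define
$$h_i(A)=|A\cap[t_i]|,\qquad y_i(A)=\lfloor h_i(A)/w_i+u_i\rfloor,\qquad R(A)=\sum_{i=1}^my_i(A).$$

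*Every value of $y$ is rare.* Let $A$ be a uniform team. Condition on $A\cap[t_{i-1}]$, and suppose that this set has at most $k/2$ elements. The number of members of $A$ in $(t_{i-1},t_i]$ is then hypergeometric with variance $\Omega(\mu_i)$.

Hypergeometric laws are log-concave, and a log-concave law on the integers with variance $V$ has no atom larger than $2/\sqrt{1+4V}$ (Bobkov et al., 2022). For small $c_0$, each value of $y_i(A)$ therefore has conditional probability at most $1/2$. A Chernoff bound also gives $\Pr[h_m(A)>k/2]\le2^{-k/2}\le2^{-m}$. Hence, for all offsets and every vector $y$,
$$\Pr[y(A)=y]\le2^{1-m}.\tag{7}$$

*The sum $R$ has small spread.* Fix a duel and choose the offsets independently and uniformly. The differences $y_i(A)-y_i(B)$ are then independent and have variance at most $1$. Their means sum to $v\cdot x$, where $v_l=\sum_{i\ge1:\,t_i\ge l}1/w_i$.

For $2^st_0<l\le2^{s+1}t_0$, we have $v_l\lesssim q/\sqrt{2^spb}$. The bound with $s=0$ also holds for $l\le t_0$, and $v_l=0$ for $l>t_m$. By (1),
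$$\mathbb E(v\cdot x)^2\lesssim\sum_{s<\ell}p\,2^sqb\cdot\frac{q^2}{2^spb}=\ell q^3 .$$
We can therefore fix the offsets so that $\mathbb E(R(A)-R(B))^2\le\sigma^2$, where $\sigma=Cq^{3/2}\sqrt\ell$ and $C\ge1$.

*Creating ties.* Small spread does not by itself give ties, since there may be a parity obstruction. We correct for this with two indicators. Let $t^*=\lfloor1/(2p)\rfloor$, so that $1/4\le pt^*\le1/2$. Let $e(A)$ indicate that $A$ contains one of the best $t^*$ players. Let $e'(A)$ indicate that $A$ contains none of the worst $t^*$ players.

Let $\mathcal G$ be the event that $|R(A)-R(B)|\le2\sigma$ and that each team has density between $0.9p$ and $1.1p$ in both $[t_1]$ and $(t_m,n]$. For large $k$, Chebyshev's inequality gives $\Pr[\mathcal G]\ge1/2$. The event is symmetric in $A$ and $B$, so some integer $0\le z\le2\sigma$ satisfies
$$\Pr[\mathcal G\text{ and }R(B)-R(A)=z]\gtrsim1/\sigma .$$

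Condition on counts $(h_i(A),h_i(B))_{i=1}^m$ for which this event holds. The arrangements inside $[t_1]$ and $(t_m,n]$ are then independent and uniform. Team $B$ misses the best $t^*$ players with probability at least $1-1.1pt^*\ge0.45$. Given this, team $A$ contains one of them with probability at least $1-(1-0.9p)^{t^*}\ge1-e^{-0.9/4}$. The same argument applies to the worst $t^*$ players, with the teams exchanged. Thus the event
$$\mathcal T=\{R(B)=R(A)+z,\quad e(A)=e'(B)=1,\quad e(B)=e'(A)=0\}$$
has probability at least $c_1/\sigma$, for an absolute constant $0<c_1\le1$.

*The random order.* The *type* of a team is $(y(A),e(A),e'(A))$. Give each type an independent uniform label in $[0,1]$. Order the teams first by
$$R(A)+(z+1)e(A)+e'(A),$$
then by the labels of their types, and then lexicographically, preferring better players.

Replacing a player by a better one weakly increases every coordinate of the type. If the type changes, the displayed quantity strictly increases. If it does not change, the lexicographic rule prefers the new team. So the order is consistent. Deterministic feedback from a total order always satisfies SST.

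*The risk.* On $\mathcal T$, the two teams have different types but tie in the displayed quantity, so their labels decide the duel. Strengthen the learner by revealing the labels of all teams that it fields. After $N$ duels it knows at most $2N$ labels, and the others remain independent and uniform.

By (7), a random duel involves a revealed type with probability at most $8N2^{-m}$. On the rest of $\mathcal T$, the winner is a fair coin given the transcript, and every prediction has expected squared error at least $1/4$. The risk, averaged over the labels, is therefore at least
$$\tfrac14\big(c_1/\sigma-8N2^{-m}\big).$$

Choose the largest integer $q$ with $c_1/\sigma\ge16\varepsilon$. The assumptions on $\varepsilon$ give $1\le q\le\varepsilon^{-2/3}\le k^{1/6}$ and $q=\Theta((\varepsilon\sqrt\ell)^{-2/3})$. Risk at most $\varepsilon$ now forces $N\ge\varepsilon2^m$.

Finally, $m=q\ell=\Theta((L/\varepsilon)^{2/3})$. Also $\log(1/\varepsilon)=O(\log m)$, which is at most $m/2$ for large $k$. Hence $N\ge2^{m/2}$, as required. ∎

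**Proof of Corollary 2.** Let $r(A)$ be the fraction of all teams that are worse than $A$. Let $s(A)$ be the same fraction among the teams disjoint from $A$. Compute $\hat s(A)$ in the same way as $s(A)$, using the rounded predictions. Over a uniform $A$ and the learner's randomness, $\mathbb E|\hat s-s|\le4\varepsilon$.

Let $F_A(\tau)$ be the fraction of teams $B$ disjoint from $A$ that have $r(B)<\tau$. Its mean over $A$ is within $1/\binom nk\le p$ of $\tau$. On functions of mean zero, the normalized adjacency operator of the Kneser graph has norm $k/(n-k)\le2p$ (Lovász, 1979). Hence $\mathbb E(F_A(\tau)-\tau)^2\lesssim p^2$ for every $\tau\in[0,1]$.

The function $F_A$ is nondecreasing and $F_A(r(A))=s(A)$. Integrating between $r(A)$ and $s(A)$ gives
$$\int_0^1(F_A(\tau)-\tau)^2\,d\tau\ge\tfrac13\,|s(A)-r(A)|^3 .$$
It follows that $\mathbb E|s-r|\lesssim p^{2/3}$.

Sort the teams by $\hat s$, and put $\delta(A)=|\hat s(A)-r(A)|$. A pair $A,A'$ can be inverted only if $|r(A)-r(A')|\le2\max\{\delta(A),\delta(A')\}$. For a fixed $A$, the teams $A'\ne A$ with $|r(A)-r(A')|\le2\delta(A)$ make up at most a $4\delta(A)$ fraction of all teams. So the expected fraction of inverted pairs is $O(\mathbb E\,\delta)=O(\varepsilon+p^{2/3})$. ∎
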